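# On the Solution Selected by Tikhonov Regularization of a P₀ Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** For a $\mathbf P_0$-matrix $M$, let $x(\varepsilon,z)$ be the solution of LCP$(M+\varepsilon I,\,q-\varepsilon z)$. When $M$ is positive semidefinite and LCP$(M,q)$ is solvable, $x(\varepsilon,z)$ tends, as $\varepsilon\downarrow0$, to the solution nearest to $z$. We determine exactly how much of this survives for $\mathbf P_0$-matrices. Let $\Theta$ be the largest angle between the right and left null spaces of a principal submatrix of $M$. We prove the following. (i) Over all solvable $q$ and all $z$, the worst ratio of the Euclidean distances from $z$ to the limit and from $z$ to the solution set is $1/\cos\Theta$, divergence counting as an infinite ratio. (ii) If $\Theta<\pi/2$, a first-order test singles out the limit among the solutions. (iii) For $z=0$, the limit exists and is Pareto minimal for every solvable problem formed with any principal submatrix of $M$ if and only if $M$ is completely $\mathbf Q_0$. A companion result for arbitrary $z$ characterizes row sufficient matrices.

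**Key Words** $\mathbf P_0$-matrix, Tikhonov regularization, principal angle, Pareto minimal, completely $\mathbf Q_0$, row sufficient

## 1 INTRODUCTION

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for $x\in R^n$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad \langle x,Mx+q\rangle=0. \tag{1.1}$$

We call $q$ *solvable* if the solution set SOL$(M,q)$ is nonempty. Throughout, $M$ is a $\mathbf P_0$-matrix, so that LCP$(M+\varepsilon I,q-\varepsilon z)$ has exactly one solution $x(\varepsilon,z)$ for each $\varepsilon>0$ and $z\in R^n$. We call $z$ the *center* of this trajectory and write

$$\Pi(z):=\lim_{\varepsilon\downarrow0}x(\varepsilon,z)$$

when the limit exists. The center $z=0$ gives the usual Tikhonov regularization. General centers are the directional perturbations of Sznajder and Gowda [13], whose vector $p$ is our $-z$.

If $M$ is positive semidefinite and $q$ is solvable, then $\Pi(z)$ is the solution closest to $z$ in the two-norm ([12]; Thm. 3.2, [13]). In the $\mathbf P_0$ case, the trajectory stays bounded when the solution set is nonempty and bounded [8], [11], [13]. Sznajder and Gowda proved that, for $z=0$, it either diverges or converges to a *weak* Pareto minimal solution. Their examples show that it may diverge for a solvable problem, and that it may converge without finding the least solution. Tseng [14] studied limit points and error bounds for more general regularizing maps. For $\mathbf P_*$ problems, Zhao and Li [16] constructed a related trajectory that is bounded exactly when the problem is solvable and that converges to the least solution if there is one.

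These results leave the quality of the selected solution undetermined. We ask:

(*i*) How much farther from $z$ than a nearest solution can $\Pi(z)$ be? For which $M$ is it always a nearest solution?

(*ii*) Can $\Pi(z)$ be recognized without following the trajectory?

(*iii*) For which $M$ is the limit Pareto minimal, and not just weakly so?

Question (*ii*) is raised, for $z=0$, in [13]. We have not seen the other two in the literature.

We answer (*i*) for every $\mathbf P_0$-matrix and every norm. In the two-norm, the worst ratio over all solvable $q$ and all centers is $1/\cos\Theta(M)$, where $\Theta(M)$ is the angle described in the abstract. Thus the nearest point theorem holds precisely when each principal submatrix has the same null space as its transpose. The two examples of [13] turn out to be extremal, with angles $\pi/4$ and $\pi/2$. We answer (*ii*) when $\Theta(M)<\pi/2$, a class that contains all row sufficient and all column sufficient matrices. Question (*iii*) leads to the completely $\mathbf Q_0$ matrices when $z=0$ and the property is required of all principal submatrices. It leads to the row sufficient matrices when $z$ is arbitrary and $\Pi$ is required to be continuous. Only linear problems are treated.

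Several ideas come from earlier work. The limit of $\varepsilon(A+\varepsilon I)^{-1}$ is classical [10]. Lipschitz constants of $\mathbf P$-matrix problems have been expressed through principal submatrices [4], and the norm of an oblique projector is familiar as the quasi-optimality constant of Petrov–Galerkin methods [15]. The last step of Lemma 5.1 adapts a sign reversal argument of Aganagić and Cottle [2], who also characterized $\mathbf P_0\cap\mathbf Q_0$ [3]. Other characterizations of row sufficient and sufficient matrices are given in [1], [6] and [7].

## 2 PRELIMINARIES

Standard facts on linear complementarity can be found in [5]. Inequalities and absolute values of vectors are componentwise. For $\alpha\subseteq\{1,\dots,n\}$, $\bar\alpha$ is the complement and $M_{\alpha\alpha}$ is the principal submatrix. Vectors indexed by $\alpha$ are extended by zeros when convenient.

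**Definition 2.1** *A square matrix $M$ is*

1. *a $\mathbf Q_0$-matrix if LCP$(M,q)$ is solvable whenever it is feasible, that is, whenever $Mx+q\ge0$ for some $x\ge0$;*
2. *completely $\mathbf Q_0$ if all its principal submatrices are $\mathbf Q_0$-matrices;*
3. *column sufficient if $x_i(Mx)_i\le0$ for all $i$ implies $x_i(Mx)_i=0$ for all $i$, and row sufficient if $M^T$ is column sufficient;*
4. *a $\mathbf P_*(\kappa)$-matrix [9] if $(1+4\kappa)\sum_i[x_i(Mx)_i]^+\ge\sum_i[x_i(Mx)_i]^-$ for all $x$, where $t^\pm=\max(\pm t,0)$.*

If $M\in\mathbf P_0$ and $h\ne0$, there is an index $i$ with

$$h_i\ne0\quad\text{and}\quad h_i(Mh)_i\ge0. \tag{2.1}$$

For the $\mathbf P$-matrix $M+\varepsilon I$, the inequality can be made strict. Row sufficient matrices belong to $\mathbf P_0\cap\mathbf Q_0$ [6]. Row sufficiency passes to principal submatrices, and to $\Sigma M\Sigma$ for every diagonal $\Sigma$ with diagonal entries $\pm1$.

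**Definition 2.2** *For a singular square matrix $A$, define $\theta(A)\in[0,\pi/2]$ by*

$$\cos\theta(A)=\min\{\operatorname{dist}_2(u,\operatorname{ran}A):\ Au=0,\ \|u\|_2=1\}.$$

*Put $\theta(A)=0$ for nonsingular $A$, and let $\Theta(M):=\max_{\alpha\neq\emptyset}\theta(M_{\alpha\alpha})$.*

Since $\operatorname{ran}A=(\ker A^T)^\perp$, the number $\theta(A)$ is the largest principal angle between $\ker A$ and $\ker A^T$. In particular, $\theta(A)=\theta(A^T)$, and this angle is zero exactly when the two null spaces coincide. Also, $\theta(A)<\pi/2$ exactly when $\ker A\cap\operatorname{ran}A=\{0\}$.

**Lemma 2.1** *Let $\theta(A)<\pi/2$, and let $P$ be the projector onto $\ker A$ along $\operatorname{ran}A$. Then $\varepsilon(A+\varepsilon I)^{-1}\to P$ as $\varepsilon\downarrow0$. If $A\ne0$, then $\|I-P\|_2=1/\cos\theta(A)$.*

**Proof.** The matrix $\varepsilon(A+\varepsilon I)^{-1}$ is the identity on $\ker A$. It tends to zero on $\operatorname{ran}A$, where $A$ is invertible. The norm formula is clear for nonsingular $A$. Otherwise, $1/\|I-P\|_2$ is the least distance from a unit vector of $\operatorname{ran}A$ to $\ker A$. This is the sine of the smallest angle between the two subspaces, and so is $\cos\theta(A)$. ∎

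Let $E_\alpha(\varepsilon)$ be the $n\times n$ matrix with $\varepsilon(M_{\alpha\alpha}+\varepsilon I)^{-1}$ in its $\alpha\alpha$ block and zeros elsewhere; for $\alpha=\emptyset$ it is zero. If $\Theta(M)<\pi/2$, it converges to a projector $E_\alpha$. We write

$$w(\varepsilon,z):=Mx(\varepsilon,z)+q+\varepsilon\,(x(\varepsilon,z)-z).$$

Part (a) of the next lemma is essentially Theorem 5.2 of [13] for linear problems. A proof by rational functions is credited there to R. Stone.

**Lemma 2.2** *Let $M\in\mathbf P_0$ and $q\in R^n$.*

*(a) For fixed $z$ and all small $\varepsilon$, $x(\varepsilon,z)$ is a rational function of $\varepsilon$ with constant support. Hence it either diverges in norm or converges to an element of* SOL$(M,q)$.

*(b) For any $\varepsilon>0$ and $z,z'$, we have $x(\varepsilon,z)-x(\varepsilon,z')=H(z-z')$ for some convex combination $H$ of the matrices $E_\alpha(\varepsilon)$.*

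*(c) If $s\in$* SOL$(M,q)$*, then $x(\varepsilon,s)=s$.*

**Proof.** Let $x^\alpha(\varepsilon,z)$ equal $(M_{\alpha\alpha}+\varepsilon I)^{-1}(\varepsilon z-q)_\alpha$ on $\alpha$ and zero on $\bar\alpha$. The solution is always one of these vectors. Whether a given $\alpha$ yields it is decided by finitely many weak inequalities, which are rational in $\varepsilon$ and affine in $z$. A rational function has constant sign for small $\varepsilon>0$, which gives (a).

For fixed $\varepsilon$, the inequalities define closed polyhedra covering $R^n$. On the one belonging to $\alpha$, the map $x(\varepsilon,\cdot)$ is affine with linear part $E_\alpha(\varepsilon)$. Subdividing the segment $[z',z]$ accordingly gives (b). Part (c) follows by substitution. ∎

## 3 DISTANCE FROM THE CENTER TO THE LIMIT

We begin question (*i*) by computing the angle in the two examples of [13].

**Example 3.1** Let

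$$M_1=\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad M_2=\begin{bmatrix}0&0\\1&0\end{bmatrix}.$$

The right and left null spaces of $M_1$ are spanned by $(1,0)$ and $(1,-1)$, so $\Theta(M_1)=\pi/4$. For $q=(-1,-1)$ and $z=0$, the limit is $(1,1)$ and the nearest solution is $(0,1)$. The ratio of their norms is $\sqrt2=1/\cos(\pi/4)$.

The two null spaces of $M_2$ are orthogonal, so $\Theta(M_2)=\pi/2$. For the solvable vector $q=(0,-1)$, the trajectory $x(\varepsilon,0)=(0,1/\varepsilon)$ diverges.

Our lower bounds use one test problem for each $\alpha$. Let $x^0$ and $w^0$ be the indicator vectors of $\alpha$ and $\bar\alpha$, and put

$$q=w^0-Mx^0. \tag{3.1}$$

Then $x^0\in$ SOL$(M,q)$ and, in the notation of the last proof,

$$x^\alpha(\varepsilon,x^0+h)=x^0+E_\alpha(\varepsilon)h. \tag{3.2}$$

**Theorem 3.1** *Let $M\in\mathbf P_0$. Fix any norm on $R^n$, and use it for distances and operator norms. The following are equivalent.*

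*(a) $\Theta(M)<\pi/2$.*

*(b) For every solvable $q$, the map $\Pi$ is defined and continuous on $R^n$.*

*(c) For every solvable $q$, the map $\Pi$ is defined on $R^n$ and there is a constant $C$ with*

$$\|z-\Pi(z)\|\le C\operatorname{dist}(z,\mathrm{SOL}(M,q))\qquad(\forall z\in R^n). \tag{3.3}$$

*When they hold, the least $C$ that works for all solvable $q$ is $\max_\alpha\|I-E_\alpha\|$. For the two-norm,*

$$\max_\alpha\|I-E_\alpha\|_2=\frac1{\cos\Theta(M)}. \tag{3.4}$$

*The least Lipschitz constant of $\Pi$ that works for all solvable $q$ is $\max_\alpha\|E_\alpha\|$.*

**Proof.** Assume (a) and let $s\in$ SOL$(M,q)$. By Lemmas 2.1 and 2.2, $x(\varepsilon,z)-s=x(\varepsilon,z)-x(\varepsilon,s)$ stays bounded as $\varepsilon\downarrow0$. So $\Pi(z)$ exists for every $z$. Passing to the limit in Lemma 2.2(b), we get

$$\Pi(z)-\Pi(z')=H(z-z')\quad\text{for some }H\in\operatorname{conv}\{E_\alpha\}.$$

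This proves (b), with Lipschitz constant $\max_\alpha\|E_\alpha\|$. Taking $z'=s=\Pi(s)$ gives $z-\Pi(z)=(I-H)(z-s)$. This proves (c) with $C=\max_\alpha\|I-E_\alpha\|$.

To see that these constants are optimal, fix $\alpha$ and take $q$ from (3.1). The matrices $E_\alpha(\varepsilon)$ are bounded for $0<\varepsilon\le1$. Hence, for all sufficiently small $h$ and all such $\varepsilon$, the vector (3.2) is positive on $\alpha$ and the corresponding $w$ is positive on $\bar\alpha$. It is therefore the solution, and

$$\Pi(x^0+h)=x^0+E_\alpha h\qquad\text{for all small }h. \tag{3.5}$$

For $z=x^0+h$, we have $z-\Pi(z)=(I-E_\alpha)h$ and $\operatorname{dist}(z,\mathrm{SOL}(M,q))\le\|h\|$. So $C\ge\|I-E_\alpha\|$, and by (3.5) any Lipschitz constant is at least $\|E_\alpha\|$.

The matrix $I-E_\alpha$ is block diagonal. One block is the matrix $I-P$ of Lemma 2.1 for $A=M_{\alpha\alpha}$, and the other is the identity on $\bar\alpha$. Since $\alpha=\emptyset$ contributes the value $1$, (3.4) follows.

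Now suppose that (a) fails. For some $\alpha$ there are $h,u\in R^\alpha$ with

$$M_{\alpha\alpha}h=u\ne0,\qquad M_{\alpha\alpha}u=0. \tag{3.6}$$

Then $E_\alpha(\varepsilon)h=h-u/\varepsilon$. Take $q$ from (3.1), and choose $\delta>0$ so that $\|x-x^0\|\le\delta$ implies $x_\alpha>0$ and $(Mx+q)_{\bar\alpha}>0$. Let $z=x^0+th$ with $t\ne0$.

If $\Pi(z)$ existed and lay within $\delta$ of $x^0$, then $x(\varepsilon,z)$ would have support $\alpha$ for small $\varepsilon$. By (3.2) it would equal $x^0+th-tu/\varepsilon$, which diverges. Thus, for every $t\neq0$, either $\Pi(x^0+th)$ is undefined or it is farther than $\delta$ from $x^0=\Pi(x^0)$. Letting $t\to0$ shows that both (b) and (c) fail. ∎

The case $C=1$ gives the exact range of validity of the nearest point theorem.

**Corollary 3.1** *Let $M\in\mathbf P_0$. The trajectory converges to a solution nearest to $z$ in the two-norm, for every solvable $q$ and every $z$, if and only if $\ker M_{\alpha\alpha}=\ker M_{\alpha\alpha}^T$ for every $\alpha$.*

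This class contains the positive semidefinite matrices and the $\mathbf P$-matrices. It also contains

$$\begin{bmatrix}1&3&3\\0&1&1\\0&1&1\end{bmatrix},$$

which is neither.

**Corollary 3.2** *If $M$ is row sufficient or column sufficient, then $\Theta(M)<\pi/2$. If $M\in\mathbf P_*(\kappa)$, then (3.3) holds in the two-norm, for every solvable $q$, with*

$$C=\frac{1+2\kappa}{\sqrt{1+4\kappa}},$$

*and no smaller constant works for the whole class.*

**Proof.** If (3.6) holds, then $y=h-\lambda u$ satisfies $y_i(M_{\alpha\alpha}y)_i=h_iu_i-\lambda u_i^2$. For large $\lambda$ these numbers are nonpositive and not all zero, so $M$ is not column sufficient. The row sufficient case follows by transposition.

Let $M\in\mathbf P_*(\kappa)$ and $k=\sqrt{1+4\kappa}$. Take $A=M_{\alpha\alpha}$, $Au=0$ and $r=Ah$, and put $a=\sum(u_ir_i)^+$ and $b=\sum(u_ir_i)^-$. Applying the defining inequality to $h\pm\lambda u$ and letting $\lambda\to\infty$, we get $b\le k^2a$ and $a\le k^2b$. Hence

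$$|\langle u,r\rangle|=|a-b|\le\frac{k^2-1}{k^2+1}(a+b)\le\frac{k^2-1}{k^2+1}\,\|u\|_2\|r\|_2 .$$

It follows that $\cos\theta(A)\ge2k/(k^2+1)=1/C$.

Equality holds for $M=\operatorname{diag}(k,1/k)\,cc^T$ with $c=(1,k)$, whose null spaces are spanned by $(k,-1)$ and $(1,-k)$. This matrix is in $\mathbf P_*(\kappa)$, because it arises from a positive semidefinite matrix by multiplying the rows by positive factors with ratio $k^2$. ∎

**Remark** The constant in Theorem 3.1 is the worst case over all centers. For the single center $z=0$ it is an upper bound. It is attained in Example 3.1, but not for every matrix.

## 4 IDENTIFICATION OF THE LIMIT

We turn to question (*ii*). When $0<\Theta(M)<\pi/2$, the limit need not minimize the distance to $z$. The following test takes the place of that description.

**Definition 4.1** *Let $x\in$* SOL$(M,q)$ *and $w=Mx+q$. We say that $x$ is stationary for $z$ if there is a vector $y$ such that $r:=My+x-z$ satisfies*

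$$r_i=0\ \text{ if }x_i>0,\qquad y_i=0\ \text{ if }w_i>0,\qquad \min(y_i,r_i)=0\ \text{ if }x_i=w_i=0 .$$

**Theorem 4.1** *Let $M\in\mathbf P_0$. If $\Theta(M)<\pi/2$ and $q$ is solvable, then $\Pi(z)$ is the only solution that is stationary for $z$. If $\Theta(M)=\pi/2$, then for some $q$ and $z$ there are infinitely many stationary solutions.*

**Proof.** Let $\Theta(M)<\pi/2$ and $x^*=\Pi(z)$. By Lemma 2.2(a), there is a $y$ with

$$x(\varepsilon,z)=x^*+\varepsilon y+O(\varepsilon^2),\qquad w(\varepsilon,z)=Mx^*+q+\varepsilon(My+x^*-z)+O(\varepsilon^2).$$

The complementarity of these two vectors shows that $x^*$ is stationary.

Conversely, let $x$ be stationary, with $w$, $y$ and $r$ as in the definition. For small $\varepsilon$, the vectors $x+\varepsilon y$ and $w+\varepsilon r$ are nonnegative and complementary. Since

$$w+\varepsilon r=M(x+\varepsilon y)+q+\varepsilon\big[(x+\varepsilon y)-(z+\varepsilon y)\big],$$

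we have $x+\varepsilon y=x(\varepsilon,z+\varepsilon y)$. By Lemmas 2.1 and 2.2(b), this differs from $x(\varepsilon,z)$ by $O(\varepsilon)$. Hence $x=\Pi(z)$.

If $\Theta(M)=\pi/2$, take $h,u$ from (3.6), $q$ from (3.1), and $z=x^0$. For all small $t$, the solution $x^0+tu$ is stationary, with $y=-th$. ∎

**Remark** For $M_1$ in Example 3.1, the solutions are the points $(x_1,1)$ with $x_1\ge0$, and all of them are weak Pareto minimal. With $z=0$, the test requires $r_2=y_2+1=0$, so that $r_1=x_1-1$. It is passed only by $x_1=1$.

## 5 PARETO MINIMAL PROPERTY

An element $x^*$ of a set $S$ is *Pareto minimal* if no other $s\in S$ satisfies $s\le x^*$. It is *weak Pareto minimal* if no $s\in S$ satisfies $s<x^*$. The limit $(1,1)$ in Example 3.1 has only the weak property. Both of our answers to question (*iii*) rest on the following lemma.

**Lemma 5.1** *Let $M\in\mathbf P_0$ be completely $\mathbf Q_0$, and let $u\ge0$. Suppose there is a vector $d$ such that every index $i$ satisfies at least one of the following:*

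(A) $(Mu)_i<0$ and $d_i\ge0$;

(B) $(Mu)_i=0$ and $(Md)_i<0$;

(C) $u_i=0$, $(Mu)_i\ge0$ and $d_i\le0$.

*Then $u=0$.*

**Proof.** Suppose $u\ne0$, and call a vector $d$ with the stated property *admissible*. Let $\tau=\{i:(Mu)_i<0\}$ and $\rho=\bar\tau$. For admissible $d$, let $\gamma(d)$ be the set of $i\in\rho$ at which (C) fails. Choose $d$ so that $\gamma=\gamma(d)$ has the fewest elements, and put $\mu=\rho\setminus\gamma$. Then (A) holds on $\tau$, (B) on $\gamma$, and (C) on $\mu$.

Choose $a,c\in R^\rho$ with

$$a_\gamma=d_\gamma,\qquad a_\mu=0,\qquad c_\gamma=(Md)_\gamma,\qquad c_i>\max\{0,(Md)_i\}\quad(i\in\mu).$$

For $\xi\in R^\rho$, let $g(\xi)$ equal $d_\tau$ on $\tau$ and $a-\xi$ on $\rho$. The conditions

$$\xi\ge0,\qquad c-(Mg(\xi))_\rho\ge0,\qquad\langle\xi,\,c-(Mg(\xi))_\rho\rangle=0$$

form an LCP with matrix $M_{\rho\rho}$. It is feasible, because $\xi=a-d_\rho\ge0$ gives $g(\xi)=d$. So it has a solution $\xi$, and we put $g=g(\xi)$. (If $\rho=\emptyset$, put $g=d$.) We then have

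$$g_\tau\ge0,\qquad(Mg)_\gamma\le c_\gamma<0,\qquad g_\mu\le0,$$

and $(Mg)_i=c_i>0$ whenever $i\in\mu$ and $g_i<0$.

Thus $g$ is admissible and $\gamma(g)\subseteq\gamma$. By minimality, $\gamma(g)=\gamma$. This means that $u_i>0$ or $g_i>0$ for each $i\in\gamma$.

Let $h=g+\lambda u$ with $\lambda$ large, so that $h\ne0$.

- On $\tau$, we have $h_i\ge0$ and $(Mh)_i<0$.
- On $\gamma$, we have $h_i>0$ and $(Mh)_i=(Mg)_i<0$.
- On $\mu$, we have $h_i=g_i\le0$, and $(Mh)_i\ge(Mg)_i>0$ if $h_i<0$.

So $h_i(Mh)_i<0$ whenever $h_i\ne0$, contrary to (2.1). ∎

**Theorem 5.1** *For $M\in\mathbf P_0$, the following are equivalent.*

*(a) $M$ is completely $\mathbf Q_0$.*

*(b) For every principal submatrix $A$ of $M$ and every $q$ with* SOL$(A,q)\ne\emptyset$*, the trajectory with center $0$ converges to a Pareto minimal element of* SOL$(A,q)$.

*If (a) holds, the conclusion of (b) is true for every center $z\le0$.*

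**Proof.** Assume (a). Since it passes to principal submatrices, we may take $A=M$. Let $z\le0$ and $s\in$ SOL$(M,q)$. Let $\sigma$ be the support of $x(\varepsilon,z)$ for small $\varepsilon$. Fix one such $\varepsilon$, and put $x=x(\varepsilon,z)$ and $d=x-s$. Then

$$(Md)_i=-\varepsilon(x_i-z_i)-(Ms+q)_i<0\quad(i\in\sigma),\qquad d_i=-s_i\le0\quad(i\notin\sigma). \tag{5.1}$$

Suppose that the trajectory diverges, and let $u$ be an accumulation point of the normalized trajectory. Then $0\ne u\ge0$, $u_{\bar\sigma}=0$, $Mu\ge0$ and $(Mu)_\sigma=0$. By (5.1), (B) holds on $\sigma$ and (C) on $\bar\sigma$, contradicting Lemma 5.1. Hence $x^*=\Pi(z)$ exists.

Now suppose that $s\le x^*$, and put $u=x^*-s$. We check the hypothesis of the lemma at each index.

- If $(Mu)_i<0$, then $(Ms+q)_i>0$. So $s_i=0$ and $d_i\ge0$, which is (A).
- If $(Mu)_i\ge0$ and $i\in\sigma$, then $(Mx^*+q)_i=0$ forces $(Mu)_i=0$, and (5.1) gives (B).
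- If $(Mu)_i\ge0$ and $i\notin\sigma$, then $x_i^*=s_i=0$, and (5.1) gives (C).

Therefore $u=0$, and $x^*$ is Pareto minimal.

Conversely, assume (b). We show by induction on the order that every principal submatrix $A$ is in $\mathbf Q_0$. For order one this holds because the entry is nonnegative. So let all proper principal submatrices of $A$ be in $\mathbf Q_0$.

Let $K$ be the set of vectors that are solvable for $A$; it is a finite union of polyhedral cones. It is enough to prove that, for every $q\in K$ and every unit coordinate vector $e_j$,

$$q+te_j\in K\quad\text{for all small }t>0. \tag{5.2}$$

Indeed, as $K$ is closed, (5.2) then holds for all $t>0$, so $K$ is closed under the addition of nonnegative vectors. Since $-Ax\in K$ for every $x\ge0$, each feasible vector then lies in $K$.

Fix $q\in K$ and $j$. If some $s\in$ SOL$(A,q)$ has $s_j=0$, it remains a solution for $q+te_j$, and (5.2) holds. So assume that

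$$s_j>0\quad\text{for all }s\in\mathrm{SOL}(A,q). \tag{5.3}$$

For $\lambda>0$, put $q^\lambda=q-\lambda Ae_j$. By (5.3),

$$\mathrm{SOL}(A,q)+\lambda e_j\subseteq\mathrm{SOL}(A,q^\lambda). \tag{5.4}$$

Let $x(\varepsilon)$ be the trajectory of LCP$(A,q^\lambda)$ with center $0$. By (b), it converges to a Pareto minimal solution, which we write as $s^\lambda+\lambda e_j$.

We claim that $s^\lambda_j>0$. If $s_j^\lambda=0$, then $s^\lambda$ solves LCP$(A,q)$, contrary to (5.3). Suppose that $s^\lambda_j<0$. The segment from $s^\lambda$ to a point of SOL$(A,q)$ then contains a feasible point of LCP$(A,q)$ whose $j$th coordinate is zero. So the problem obtained by deleting the index $j$ is feasible, and it is solvable by induction. By (b), its trajectory converges. Inserting a zero in position $j$, we write this trajectory as $b(\varepsilon)$ and its limit as $b$.

Put $W(x)=(A+\varepsilon I)x+q^\lambda$ and $\tilde x=b(\varepsilon)+\lambda e_j$. For $i\ne j$, both $\tilde x$ and $x(\varepsilon)$ satisfy $\min\{x_i,W_i(x)\}=0$, so

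$$(\tilde x-x(\varepsilon))_i\,\big(W(\tilde x)-W(x(\varepsilon))\big)_i\le0 .$$

For small $\varepsilon$, we have $\tilde x_j=\lambda>x_j(\varepsilon)$. Since $A+\varepsilon I$ is a $\mathbf P$-matrix, it follows that $W_j(\tilde x)>W_j(x(\varepsilon))\ge0$. In the limit, $(Ab+q)_j\ge0$. Thus $b\in$ SOL$(A,q)$ with $b_j=0$, again contrary to (5.3). The claim is proved.

It follows that $s^\lambda\in$ SOL$(A,q)$, and by (5.4) it is Pareto minimal there. The set SOL$(A,q)$ is a finite union of polyhedra, each the sum of a polytope and a cone of nonnegative vectors. Its Pareto minimal elements lie in these polytopes. So $s^\lambda$ is bounded independently of $\lambda$.

For small $\varepsilon$ we have $x_j(\varepsilon)>\lambda$, and so $x(\varepsilon)-\lambda e_j$ solves LCP$(A,q+\varepsilon x(\varepsilon))$. Hence $q+\varepsilon x(\varepsilon)\in K$. Near $q$, the set $K$ coincides with $q+\mathcal T$ for a closed cone $\mathcal T$. Therefore $x(\varepsilon)\in\mathcal T$ for small $\varepsilon$, and $s^\lambda+\lambda e_j\in\mathcal T$. Dividing by $\lambda$ and letting $\lambda\to\infty$, we obtain $e_j\in\mathcal T$. This is (5.2). ∎

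Row sufficient matrices and $\mathbf Z$-matrices are completely $\mathbf Q_0$ [5]. So the following corollary applies to all $\mathbf P_0$-matrices of either kind.

**Corollary 5.1** *If $M\in\mathbf P_0$ is completely $\mathbf Q_0$ and* SOL$(M,q)$ *has a least element, then $x(\varepsilon,z)$ converges to it for every $z\le0$.*

For an arbitrary center, the quantities to be minimized are the deviations $|x_i-z_i|$.

**Theorem 5.2** *For $M\in\mathbf P_0$, the following are equivalent.*

*(a) $M$ is row sufficient.*

*(b) For every solvable $q$, the map $\Pi$ is defined and continuous on $R^n$, and for every $z$ the only $s\in$* SOL$(M,q)$ *with $|s-z|\le|\Pi(z)-z|$ is $s=\Pi(z)$.*

**Proof.** Assume (a). Corollary 3.2 and Theorem 3.1 give the existence and continuity of $\Pi$. Let $x^*=\Pi(z)$, let $s$ be a solution with $|s-z|\le|x^*-z|$, and put $u=x^*-s$. Then $u_i(x_i^*-z_i)\ge u_i^2/2$ for all $i$. Also $u_i(Mu)_i\le0$, by complementarity.

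Put $x=x(\varepsilon,z)$ and $d=x-s$. Choose $\varepsilon$ so small that

- $u_id_i>0$ and $u_i(x_i-z_i)>0$ whenever $u_i\ne0$, and
- $x_i=0$ whenever $(Mx^*+q)_i>0$.

By complementarity, $d_i\,[w(\varepsilon,z)-(Ms+q)]_i\le0$. Since $Md=w(\varepsilon,z)-(Ms+q)-\varepsilon(x-z)$, we get

$$u_i(Md)_i<0\quad\text{whenever }u_i\ne0 .$$

Moreover, $d_i(Mu)_i\le0$ for every $i$. Indeed, $(Mu)_i<0$ implies $s_i=0$, and $(Mu)_i>0$ implies $x_i=0$.

Define a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ as follows. If $u_i\ne0$, let $\Sigma_{ii}$ be the sign of $u_i$. If $u_i=0$, choose $\Sigma_{ii}$ so that $\Sigma_{ii}d_i\le0\le\Sigma_{ii}(Mu)_i$. The matrix $\Sigma M\Sigma$ is row sufficient, hence $\mathbf P_0$ and completely $\mathbf Q_0$. With this matrix, the vectors $\Sigma u$ and $\Sigma d$ satisfy (A) or (B) where $u_i\ne0$, and (C) elsewhere. By Lemma 5.1, $u=0$.

Conversely, assume (b), so that $\Theta(M)<\pi/2$, and suppose that $M$ is not row sufficient. Among the vectors $v$ with $v_i(M^Tv)_i\le0$ for all $i$ and strict inequality for some $i$, choose one with minimal support $\alpha$. Let $j$ be an index of strict inequality. Let $\Sigma$ be the diagonal matrix of the signs of $v_\alpha$, and put $B=\Sigma M_{\alpha\alpha}\Sigma$ and $\tilde v=\Sigma v_\alpha$. Then

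$$\tilde v>0,\qquad B^T\tilde v\le0,\qquad(B^T\tilde v)_j<0 .$$

By (2.1), no $y\ge0$ satisfies $B^Ty<0$. Ville's theorem of the alternative then gives $0\ne\tilde u\ge0$ with $B\tilde u\ge0$. From $0\le\langle\tilde v,B\tilde u\rangle=\langle B^T\tilde v,\tilde u\rangle\le0$ we get $B\tilde u=0$ and $\tilde u_j=0$.

Some $\tilde r\in\operatorname{ran}B$ is positive on the support of $\tilde u$. Otherwise, Gordan's theorem would give $0\ne v'\ge0$, supported within the support of $\tilde u$, with $B^Tv'=0$. Taking the largest $t$ with $\tilde v-tv'\ge0$, the vector $\Sigma(\tilde v-tv')$ would contradict the minimality of $\alpha$, because $v'_j=0$.

Thus $u=\Sigma\tilde u\in\ker M_{\alpha\alpha}$ and $r=\Sigma\tilde r\in\operatorname{ran}M_{\alpha\alpha}$ satisfy $u\neq0$, and $u_ir_i>0$ whenever $u_i\ne0$. Take $q$ from (3.1) and $z=x^0+\delta r$ with small $\delta>0$. By (3.5), $\Pi(z)=x^0$. For small $t>0$, the vector $s=x^0+tu$ is another solution, and

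$$|s-z|=|tu-\delta r|\le|\delta r|=|\Pi(z)-z| .$$

This contradicts (b). ∎

The last example shows that neither the principal submatrices in Theorem 5.1(b) nor the continuity in Theorem 5.2(b) can be left out.

**Example 5.1** Let

$$M=\begin{bmatrix}0&1&1\\0&0&0\\-1&0&1\end{bmatrix}\in\mathbf P_0 .$$

Its leading $2\times2$ block is not in $\mathbf Q_0$, as $q=(-1,1)$ shows. So $M$ is neither completely $\mathbf Q_0$ nor row sufficient.

Let $q$ be solvable for $M$, so that $q_2\ge0$. For small $\varepsilon$, the coordinate $x_2(\varepsilon,z)=\max\{z_2-q_2/\varepsilon,0\}$ is a constant $c$. This $c$ is the unique value nearest to $z_2$ among those that satisfy the second complementarity condition. With $x_2=c$, the other two coordinates solve a feasible positive semidefinite problem, and they converge to its unique solution nearest to $(z_1,z_3)$.

Hence $\Pi(z)$ exists for every $z$, and no other solution satisfies $|s-z|\le|\Pi(z)-z|$. In particular, $\Pi(0)$ is Pareto minimal.

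**Remark** The hypotheses of Sections 3 and 5 are independent. The matrix $M_1$ of Example 3.1 has $\Theta=\pi/4$ and is not in $\mathbf Q_0$. The matrix $-M_2$ is completely $\mathbf Q_0$ and has $\Theta=\pi/2$.

## References

[1] I. Adler, R.W. Cottle and S. Verma, "New characterizations of row sufficient matrices," Linear Algebra Appl. 430 (2009) 2950–2960.

[2] M. Aganagić and R.W. Cottle, "A note on Q-matrices," Math. Programming 16 (1979) 374–377.

[3] M. Aganagić and R.W. Cottle, "A constructive characterization of $Q_0$-matrices with nonnegative principal minors," Math. Programming 37 (1987) 223–231.

[4] X. Chen and S. Xiang, "Perturbation bounds of P-matrix linear complementarity problems," SIAM J. Optim. 18 (2007) 1250–1265.

[5] R.W. Cottle, J.-S. Pang and R.E. Stone, *The linear complementarity problem*, Academic Press, Boston, 1992.

[6] R.W. Cottle, J.-S. Pang and V. Venkateswaran, "Sufficient matrices and the linear complementarity problem," Linear Algebra Appl. 114/115 (1989) 231–249.

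[7] M. E.-Nagy and L.A. Végh, "Handicap reduction for linear complementarity problems," arXiv:2605.10701, 2026.

[8] F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems," SIAM J. Control Optim. 37 (1999) 1150–1161.

[9] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A unified approach to interior point algorithms for linear complementarity problems*, Lecture Notes in Computer Science 538, Springer-Verlag, Berlin, 1991.

[10] C.D. Meyer, "Limits and the index of a square matrix," SIAM J. Appl. Math. 26 (1974) 469–478.

[11] G. Ravindran and M.S. Gowda, "Regularization of $P_0$-functions in box variational inequality problems," SIAM J. Optim. 11 (2000) 748–760.

[12] P.K. Subramanian, "A note on least two norm solutions of monotone complementarity problems," Appl. Math. Letters 1 (1988) 395–397.

[13] R. Sznajder and M.S. Gowda, "On the limiting behavior of the trajectory of regularized solutions of a $P_0$-complementarity problem," in M. Fukushima and L. Qi (Eds.), *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999, 371–379.

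[14] P. Tseng, "Error bounds for regularized complementarity problems," Report, July 1998 (revised September 1998).

[15] J. Xu and L. Zikatanov, "Some observations on Babuška and Brezzi theories," Numer. Math. 94 (2003) 195–202.

[16] Y.-B. Zhao and D. Li, "On a new homotopy continuation trajectory for nonlinear complementarity problems," Math. Oper. Res. 26 (2001) 119–146.
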